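# Inference with Small Measurement Errors When the Remaining Bias Is Bounded from the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Measurement Error Robust Moments (MERM) estimator of Evdokimov and Zeleneev corrects GMM for a classical measurement error $\varepsilon$ through an expansion of order $K$. Its confidence intervals require the error to have thin tails and to shrink at a given rate. We ask whether the data can replace these two assumptions. Without thin tails, no estimator generally improves on the worst-case rate of the naive estimator. Nevertheless, under a sign condition on the moments, the MERM nuisance parameters bound the bias of the MERM estimator itself. This yields a confidence interval that is valid for all errors with a known range and small enough variance, and whose length is $O_p(n^{-1/2}+\mathbb E[\varepsilon^K])$. For thin-tailed errors whose bias bound dominates the standard error, we find the shortest length any such interval can have, including the constant. The proposed interval comes arbitrarily close to it.

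## 1 Introduction

Small measurement error approximations make the Errors-In-Variables (EIV) problem tractable in nonlinear models. They also leave a remainder, and inference rests on the assumption that this remainder is negligible. This paper studies how far the data can take the place of that assumption.

We consider the model

$$\mathbb E[g(X_i^*,S_i,\theta_0)]=0,\qquad X_i=X_i^*+\varepsilon_i, \tag{1}$$

where $g$ has $m$ components, $X_i^*$ is scalar, and only $(X_i,S_i)$ is observed. Let $\sigma^2=\mathbb E[\varepsilon_i^2]$, with $X_i$ scaled to have variance of order one. Evdokimov and Zeleneev (2026, henceforth EZ) estimate $(\theta,\gamma)$ by GMM from the corrected moments

$$\psi(x,s,\theta,\gamma)=g(x,s,\theta)-\sum_{k=2}^K\gamma_k\,g_x^{(k)}(x,s,\theta), \tag{2}$$

where $g_x^{(k)}=\partial^kg/\partial x^k$. They prove that standard inference is valid under their Assumption MME. It consists of a rate condition, $\sigma=o(n^{-1/(2K+2)})$, and a thin-tail condition, $\mathbb E|\varepsilon_i|^L\le C\sigma^L$.

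**Example (Occasional misreporting).** A fraction $\pi$ of respondents make errors of ordinary size, and the rest report correctly. The noise-to-signal ratio is small when $\pi$ is small. However, every absolute moment of $\varepsilon_i$ is of order $\pi$, so the terms omitted from (2) are as large as those retained. ∎

No better estimator resolves this difficulty. We show that in the example the identified set generally has width of order $\sigma^2$, the order of the naive bias, however many moment conditions (1) contains.

One can still ask for a confidence interval that is valid in such cases and short when the errors happen to be well behaved. We construct one for even $K$. The key observation is that the EIV bias is an average, over the distribution of $\varepsilon_i$, of an estimable curve. Suppose some overidentifying restriction responds to a shift $u$ in $X_i^*$ like a positive multiple of $u^K$. Then errors of different sizes cannot cancel in that restriction, so its violation reveals the magnitude of $\mathbb E[\varepsilon_i^K]$ and bounds the remaining bias. This sign condition holds in all three regression designs in Section 3.1 of EZ, with the instruments they use for $K=4$.

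The interval requires the MERM estimates and a few small optimization problems. It needs no rate condition, no kurtosis bound, and no sample splitting.

We then determine the price of dropping Assumption MME. Suppose that in fact $\varepsilon_i=\sigma\xi_i$, that $\sqrt n\sigma^K\to\infty$, and that the moments offer no sign restriction of order above $K$. The shortest valid interval then has length asymptotic to

$$\text{(a constant given by two linear programs)}\times\sigma^K\min_p\mathbb E[p(\xi_i)^2],$$

where $p$ ranges over monic polynomials of degree $K/2$. Thus the data support root-$n$ inference up to $\sigma\asymp n^{-1/(2K)}$. Between that rate and $n^{-1/(2K+2)}$, root-$n$ inference depends on a tail assumption that no specification test can check.

The results have limits. The researcher must specify a range for the errors, which need not be small; Section 3 shows that this cannot be avoided. The lower bounds concern the model defined by the finitely many moments in (1). All results are asymptotic, and we report no simulations.

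**Related Literature.** Small-variance approximations to the EIV bias go back to Wolter and Fuller (1982) and Chesher (1991), and Evdokimov and Zeleneev (2024) treat non-classical errors. The closest antecedent of this paper is the rule for choosing $K$ in Section 4.1 of EZ, which also uses $\hat\gamma$ to gauge the remaining bias. That rule monitors $\sigma^K$, which controls the remainder only under thin tails, and it presumes that the largest order considered is adequate. We estimate a bound that needs neither condition.

Andrews, Gentzkow and Shapiro (2017) and Armstrong and Kolesár (2021) study GMM under misspecification of order $n^{-1/2}$. The latter construct optimal intervals given a convex set of violations, and show that there is little scope for adapting to the size of a symmetric set. Here the violations can be much larger than $n^{-1/2}$, and their size is estimated. That sign restrictions can shorten intervals is known; see Ketz and McCloskey (2025). Kline (2026) takes an empirical Bayes approach to misspecified GMM.

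Bracketing a parameter between oppositely biased estimators is the idea of the Frisch (1934) bounds. Horowitz and Manski (1995), Schennach (2014) and Meza (2026) develop bounds for contaminated or latent variables. Wilhelm (2019) uses monotonicity to detect measurement error, and our sign condition is a higher-order relative of that idea. Bounding an integral through nonnegative combinations of moment functions is the Chebyshev–Markov method (Karlin and Studden, 1966), and the minimum over $p$ above is a classical quantity of that theory. To our knowledge, the estimable bound on the MERM bias and the matching lower bounds are new.

**Organization of the paper.** Section 2 constructs the interval and verifies the sign condition. Section 3 gives the lower bounds. Section 4 allows errors that do not shrink. Regularity conditions and proofs are in the appendices.

## 2 Small Measurement Errors without Thin Tails

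Fix an even $K\ge2$, a range $U>0$, and a vector $c\ne0$. The parameter of interest is $c'\theta$.

For each $n$ the data are i.i.d. The law $F_n$ of $\varepsilon_i$ depends on $n$. To make the results locally uniform, the law $P_n^*$ of $(X_i^*,S_i)$ and the true parameter $\theta_n$ may also depend on $n$, converging to $P^*$ and $\theta_0$. Write

$$\mu_k=\mathbb E[\varepsilon_i^k],\qquad \sigma_n^2=\mu_2,\qquad \Delta_n=n^{-1/2}+\mu_K .$$

Define the *shift curve* and the Jacobians

$$G(u)=\mathbb E_{P^*}[g(X^*+u,S,\theta_0)],\qquad D=\mathbb E_{P^*}[\nabla_\theta g(X^*,S,\theta_0)],$$

$$\Psi=[D,\,-G^{(2)}(0),\dots,-G^{(K)}(0)].$$

The next two assumptions are those of EZ. They are maintained throughout, together with Assumptions A.1 and A.2 in Appendix A.

**Assumption CME.** $\varepsilon_i$ has mean zero and is independent of $(X_i^*,S_i)$.

**Assumption ID.** (i) $\Psi$ has full column rank. (ii) On the parameter space, $\mathbb E_{P^*}[\psi(X^*,S,\theta,\gamma)]=0$ only at $(\theta_0,0)$.

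We replace Assumption MME with the following condition. Here $L=K+4M$, where $M$ is the growth order of $g$ in Assumption A.1.

**Assumption SME** (Small Measurement Errors). $\sigma_n\to0$, $\mathbb E|\varepsilon_i|^L<\infty$, and $\mathbb E[|\varepsilon_i|^L1\{|\varepsilon_i|>U\}]=o(\Delta_n)$.

All errors supported on $[-U,U]$ with $\sigma_n\to0$ satisfy SME. So do all errors with $\sigma_n\to0$ and $\mathbb E|\varepsilon_i|^L\le C\sigma_n^L$, such as normal errors. The convergence can be arbitrarily slow.

We call intervals $C_n$ *honest* if $\liminf_n\Pr(c'\theta_n\in C_n)\ge1-\alpha$ along every sequence satisfying Assumptions CME, SME and A.2.

For a $K$ times continuously differentiable $f$, define

$$R_f(u)=\frac{1}{u^K}\Big(f(u)-\sum_{k<K}\frac{f^{(k)}(0)}{k!}u^k\Big)=\int_0^1\frac{(1-t)^{K-1}}{(K-1)!}f^{(K)}(tu)\,dt ,$$

and let $R=R_G$. In particular, $R(0)=G^{(K)}(0)/K!$.

### 2.1 Special Case: Quadratic Expansion

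We first describe the idea informally for $K=2$ and $P_n^*=P^*$. Since $G(0)=0$ and $\mathbb E[\varepsilon_i]=0$,

$$\mathbb E[g(X_i,S_i,\theta_0)]=\mathbb E[\varepsilon_i^2R(\varepsilon_i)].$$

An estimator of $c'\theta$ with influence function $a'g$, where $a'D=-c'$, therefore has leading bias $\mathbb E[\varepsilon_i^2\,a'R(\varepsilon_i)]$. The MERM estimator sets $a'R(0)=0$. This helps only if the errors that account for $\sigma^2$ are close to zero.

Now suppose some $b$ has $b'D=0$ and $b'R>0$ on $[-U,U]$. Adding a large multiple of $b$ to $a$ preserves $a'D=-c'$ and makes $a'R$ positive. The resulting estimator is biased upward for every error distribution. Subtracting a multiple of $b$ gives an estimator biased downward. The two bracket $c'\theta$, and the gap between them shrinks with the errors.

### 2.2 General Case: Expansion of Order $K$

EZ define the true value $\gamma_{0n}$ of the nuisance parameter by a recursion equivalent to

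$$\Big(1-\sum_{k=2}^K\gamma_{0k}t^k\Big)\sum_{j=0}^K\frac{\mu_j}{j!}t^j=1+O(t^{K+1}). \tag{3}$$

Without thin tails, the corrected moments are no longer centered at this value.

**Lemma 1.** *Under Assumption SME,*

$$\mathbb E[\psi(X_i,S_i,\theta_n,\gamma_{0n})]=\int_{[-U,U]}u^KR(u)\,dF_n(u)-\mu_KR(0)+o(\Delta_n).$$

The remaining bias is again an average of a fixed curve against nonnegative weights, so the argument of Section 2.1 applies at order $K$.

**Assumption POS** (Sign Condition). There is $b\in\mathbb R^m$ with $b'D=0$, $b'G^{(k)}(0)=0$ for $2\le k<K$, and $b'R(u)>0$ for all $|u|\le U$.

Under POS, the following linear program has a finite value:

$$\kappa(c)=\inf\big\{a'R(0):\ a'D=-c',\ \ a'G^{(k)}(0)=0\ (2\le k<K),\ \ a'R\ge0\text{ on }[-U,U]\big\}. \tag{4}$$

### 2.3 The Confidence Interval

Let $\hat\beta=(\hat\theta',\hat\gamma')'$ be the MERM estimator, which minimizes $\bar\psi(\beta)'\hat\Xi\bar\psi(\beta)$, where bars denote sample averages. Let

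$$\hat G(u)=n^{-1}\sum_i g(X_i+u,S_i,\hat\theta),\qquad \hat R=R_{\hat G}.$$

Let $\hat D$ and $\hat\Omega$ be the sample averages of $\nabla_\theta g$ and $gg'$ at $\hat\theta$. Fix $\eta\in(0,1)$.

**Algorithm 1.**

1. Solve (3) with $\hat\gamma$ in place of $\gamma_{0n}$ to obtain $\hat\mu_0=1$, $\hat\mu_1=0$, $\hat\mu_2,\dots,\hat\mu_K$.

2. Put $\hat s=(|\hat\mu_K|+n^{-1/2})^{1/(K+1)}$. Let $\hat{\mathcal P}$ be the set of polynomials $p(u)=\sum_{j\le K/2}p_ju^j$ with $p_{K/2}=1$ and $|p_j|\le\hat s^{K/2-j}$. Compute
$$\hat d=\min_{p\in\hat{\mathcal P}}\sum_{j,k}p_jp_k\,\hat\mu_{j+k}.$$

3. Let $\hat a$ minimize $a'\hat R(0)+\eta\,a'\hat\Omega a$ subject to $a'\hat D=-c'$, $a'\hat G^{(k)}(0)=0$ for $2\le k<K$, and $a'\hat R\ge\eta$ on $[-U,U]$.

4. With $z$ the $1-\alpha/2$ standard normal quantile, set
$$\hat B(c)=c'\hat\theta+\hat a'\bar\psi(\hat\beta)+\hat a'\hat R(0)\{(1-\eta)\hat d+\eta\hat\mu_K\}+z\sqrt{\hat a'\hat\Omega\hat a/n}.$$
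If Step 3 is infeasible, set $\hat B(c)=\infty$.

5. Repeat Steps 3 and 4 for $-c$, and report $CI_n=[-\hat B(-c),\hat B(c)]$.

**Theorem 2** (Coverage and Length). *Under Assumptions SME and POS,*

$$\liminf_n\Pr(c'\theta_n\in CI_n)\ge1-\alpha\qquad\text{and}\qquad |CI_n|=O_p\big(n^{-1/2}+\mathbb E[\varepsilon_i^K]\big).$$

*Along any subsequence on which $\sqrt n\mu_K\to\infty$, the coverage probability tends to one.*

For thin-tailed errors the length is $O_p(n^{-1/2})$ as long as $\sigma_n=O(n^{-1/(2K)})$. For other errors the interval widens automatically.

**Remark 1.** Step 2 serves only to reach the optimal constant in Theorem 5. Since $\hat d\le\hat\mu_K$, using $\hat\mu_K$ in place of $\hat d$ gives a wider interval for which Theorem 2 also holds.

**Remark 2.** Suppose the MERM estimator is exactly identified, so $\Psi$ is square. Let $a_0$ solve $a_0'\Psi=(-c',0)$, and scale $b$ so that $b'R(0)=1$. The equality constraints in (4) leave only $a=a_0+tb$. Hence

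$$\kappa(c)+\kappa(-c)=\max_{|u|\le U}\frac{a_0'R(u)}{b'R(u)}-\min_{|u|\le U}\frac{a_0'R(u)}{b'R(u)}.$$

### 2.4 Verifying the Sign Condition

Assumption POS involves only quantities that are consistently estimated in Section 2.3. It also follows from primitive conditions on an instrument or a second measurement.

In parts (i) and (ii) below, $\mathbb E[Y|X^*,W,Z]=\rho(X^*,W,\theta_0)$ and $g=(y-\rho(x,w,\theta))\varphi(x,w,z)$. Expectations are under $P^*$, and $\bar\rho_\theta(u)=\mathbb E[\rho(X^*+u,W,\theta)]$.

**Lemma 3.** *Assumption POS holds in each of the following cases.*

*(i) (Polynomial instruments.) For each $j<K$, $\mathbb E[Z^j|X^*,W]$ is a polynomial in $X^*$ alone, of exact degree $j$. The vector $\varphi$ contains all $x^iz^j$ with $i+j<K$. The derivative of $\bar\rho_{\theta_0}$ has no zero on $[-U,U]$.*

*(ii) (Discrete instrument.) There is no $W$, $\partial\rho(x,\theta_0)/\partial x>0$, and $\rho$ and its derivatives grow at most polynomially. The instrument takes the values $1,\dots,K$, and $X^*|Z=j\sim N(m_j,v)$ with distinct $m_j$. The vector $\varphi$ consists of all $x^i1\{z=j\}$ with $i\le J$, where ID(i) holds for some degree $J_0$ and $J$ is large enough.*

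*(iii) (Second measurement, any model.) $S$ contains $Q$ with $\mathbb E[Q|X^*]=X^*$, and $g$ contains $(x-q)x^j$ for $1\le j<K$.*

The moment condition in (i) holds if there is no $W$ and $(X^*,Z)$ is jointly normal and correlated. It also holds if $Z$ is a nonzero multiple of $X^*$ plus independent noise.

Consider the three designs of Schennach (2007) used in Section 3.1 of EZ. There $(X^*,Z)$ is jointly normal, $X^*\sim N(0,5/4)$, and the instruments for $K=4$ are exactly the monomials in (i). The derivative condition holds in each design:

- In the Probit design, $\bar\rho_{\theta_0}'>0$.
- For $\rho=1+x-x^3/2$, we have $\bar\rho_{\theta_0}'(u)=1-\frac32(\frac54+u^2)<0$.
- For $\rho=1+x+2(1+x^2)^{-2}$, the last term has total decrease $2$ and the density of $X^*$ is at most $(5\pi/2)^{-1/2}$. Hence $\bar\rho_{\theta_0}'\ge1-2(5\pi/2)^{-1/2}>0$.

Thus POS holds in all three designs, for every $U$.

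## 3 The Price of Honest Inference

A *structure* is a latent law, an error law and a parameter value that satisfy (1) and CME. The lower bounds come from structures that generate exactly the same distribution of $(X_i,S_i)$. They are local minimax bounds, in that the latent laws converge to $P^*$ but need not equal it.

We exclude models, such as linear IV regression, in which some combination of the moments is immune to classical errors.

**Assumption NL** (Nonlinearity). If $b'G$ is affine on $[-U,U]$, then $b=0$.

**Theorem 4** (Impossibility). *Let Assumption NL hold, and let $r_n\to0$ be positive.*

*(i) Let $F_n=(1-r_n)\delta_0+r_nF$, where $F$ has mean zero and support $[-U,U]$. There are $C>0$ and latent laws $P_n^*$ satisfying A.2 with $\theta_n=\theta_0$ such that, for large $n$, the data distribution is also generated by two structures with $c'\theta=c'\theta_0\pm C\sigma_n^2$. Their errors lie in $[-U,U]$ and have variance at most $2\sigma_n^2$.*

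*(ii) Suppose no $b\ne0$ has $b'D=0$ and $b'\{G(u)-uG^{(1)}(0)\}\ge0$ on $[-U,U]$. There are latent laws satisfying A.2 under which, even with $\varepsilon_i=0$, every honest interval has $\liminf_n\Pr(|C_n|\ge r_n)\ge1-2\alpha$.*

By part (i), a small noise-to-signal ratio alone permits no improvement on the naive rate. In that setting $\mu_K\asymp\sigma_n^2$, so the term $\mathbb E[\varepsilon_i^K]$ in Theorem 2 cannot be reduced. Part (ii) shows that some sign condition is necessary: without one, honest intervals shrink arbitrarily slowly.

We now turn to thin-tailed errors. The next assumption says that the moments contain no sign restriction of order higher than $K$. It holds automatically when the MERM estimator is exactly identified.

**Assumption TOP.** If $b'\Psi=0$ and $b'R\ge0$ on $[-U,U]$, then $b=0$.

For a random variable $\xi$ with mean zero and unit variance, define

$$d(\xi)=\min\{\mathbb E[p(\xi)^2]:\ p\text{ monic of degree }K/2\}.$$

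It is positive exactly when $\xi$ has more than $K/2$ support points. It equals $1$ for $K=2$ and $\mathbb E[\xi^4]-\mathbb E[\xi^3]^2-1$ for $K=4$. For normal $\xi$ it equals $(K/2)!$.

**Theorem 5** (Optimal Length). *Let Assumptions POS, NL and TOP hold. Let $\varepsilon_i=\sigma_n\xi_i$, where $0<\sigma_n\to0$, $\mathbb E|\xi|^L<\infty$ and $d(\xi)>0$. Then*

$$\ell^*=\{\kappa(c)+\kappa(-c)\}\,d(\xi)$$

*is positive and finite, and the following hold.*

*(i) For every $\ell<\ell^*$ there are latent laws satisfying A.2 under which every honest interval has*

$$\liminf_n\Pr(|C_n|\ge\ell\,\sigma_n^K)\ge1-2\alpha .$$

*(ii) If $\sqrt n\sigma_n^K\to\infty$, then under all latent laws satisfying A.2, $|CI_n|/\sigma_n^K$ converges in probability to a constant $\ell_\eta$. Moreover, $\ell_\eta\to\ell^*$ as $\eta\to0$.*

The least favorable alternatives give a fraction of order $\sigma_n^K$ of the population a large error, and adjust the remaining errors to conceal it. The quantity $d(\xi)$ measures how far the $K$-th moment of those remaining errors can be lowered while their lower moments stay fixed.

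**Remark 3.** Assumption MME allows $n^{-1/(2K)}\ll\sigma_n\ll n^{-1/(2K+2)}$. Under the conditions of Theorem 5, no honest interval has root-$n$ length in this range. The $J$-test cannot help, because the competing structures give identical data. Adding moments so that ID and POS hold at order $K+2$ restores root-$n$ length on the whole range, by Theorem 2.

**Example (A moment of $X^*$).** Take a second measurement as in Lemma 3(iii), and let

$$g=\big(x^{K+1}-\theta,\ (x-q)x,\ \dots,\ (x-q)x^{K-1}\big)'.$$

The components of $G$ are polynomials of degrees $K+1,2,\dots,K$, so NL, POS and TOP hold. Remark 2 gives $\kappa(1)+\kappa(-1)=2U$, and the optimal length is $2U\,d(\xi)\,\sigma_n^K$. In particular, the restriction on the range of the errors cannot simply be dropped. ∎

## 4 Extension: Errors That Do Not Shrink

Theorem 2 imposes no rate on $\sigma_n$, and so it has consequences under standard asymptotics. Fix $P_n^*=P^*$ and $\theta_n=\theta_0$. Let $\mathcal E$ be the set of all mean-zero laws on $[-U,U]$.

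Call errors *detectable* if $\min_\theta\|\mathbb E[g(X_i,S_i,\theta)]\|>0$ for every error law in $\mathcal E\setminus\{\delta_0\}$. Let $CI_n^\dagger$ equal $CI_n$ if $\min_\theta\|\bar g(\theta)\|\le1/\ln n$, and $\mathbb R$ otherwise.

**Theorem 6.** *Let Assumption POS hold.*

*(i) There is a constant $\bar\sigma>0$ such that*

$$\liminf_n\ \inf_{F\in\mathcal E:\ \sigma\le\bar\sigma}\Pr{}_F(c'\theta_0\in CI_n)\ge1-\alpha .$$

*(ii) If errors are detectable, then*

$$\liminf_n\ \inf_{F\in\mathcal E}\Pr{}_F(c'\theta_0\in CI_n^\dagger)\ge1-\alpha .$$

*Moreover, $\Pr(CI_n^\dagger=CI_n)\to1$ whenever $F_n\in\mathcal E$ and $\sigma_n^2\ln n\to0$.*

*(iii) Errors are detectable in case (iii) of Lemma 3. They are detectable in case (i) if $\bar\rho_\theta$ is strictly monotone on $[-U,U]$ for every $\theta$ in the parameter space.*

The constant $\bar\sigma$ depends on the model and on $\eta$, and the proof does not compute it. The interval $CI_n^\dagger$ needs no assumption on the variance or shape of the errors within their range. It is uninformative when the data show that the errors are large.

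## Appendix A. Regularity Conditions

**Assumption A.1** (Moment function).

1. $S$ takes values in a closed subset of a Euclidean space. The parameter space $\Theta\times\Gamma$ is compact, with $(\theta_0,0)$ in its interior.
2. The functions $g_x^{(k)}$, $0\le k\le2K$, and $\nabla_\theta g_x^{(k)}$, $0\le k\le K$, are continuous in $(x,s,\theta)$. They are bounded in norm by $e(s)(1+|x|)^M$ for some $M\ge1$.
3. $\Omega=\mathbb E_{P^*}[gg']$, evaluated at $\theta_0$, is positive definite. The matrix $\hat\Xi$ converges in probability to a positive definite matrix along the sequences considered.

**Assumption A.2** (Latent laws). $P_n^*\to P^*$ weakly, $\theta_n\to\theta_0$, and $\mathbb E_{P_n^*}[g(X^*,S,\theta_n)]=0$. The fourth moment of $e(S)(1+|X^*|)^M$ is bounded over $P^*$ and all $P_n^*$.

We record two consequences. Below, $C$ denotes a generic constant.

First, SME gives $\mu_K\le U^{K-2}\sigma_n^2+o(\Delta_n)$. Hence $\Delta_n\to0$ and $\mathbb E|\varepsilon_i|^L\to0$. The law of $(X_i,S_i)$ therefore converges weakly to $P^*$, and the envelope has bounded fourth moments under it.

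Second, let $f$ be $gg'$ or any of the functions in A.1. Then

$$\sup_{|u|\le U,\ \theta\in\Theta}\Big\|n^{-1}\sum_if(X_i+u,S_i,\theta)-\mathbb E_{P^*}[f(X^*+u,S,\theta)]\Big\|\to_p0. \tag{5}$$

Indeed, by tightness and uniform integrability we may multiply $f$ by a continuous, compactly supported cutoff in $(X_i,S_i)$ at an arbitrarily small cost. The resulting family is totally bounded in the supremum norm. Chebyshev's inequality and weak convergence then apply to a finite net. The same argument gives uniform convergence of the expectations under $P_n^*$.

## Appendix B. Proof of Lemma 1

Let

$$G_n(u)=\mathbb E_{P_n^*}[g(X^*+u,S,\theta_n)],\qquad H_n=G_n-\sum_{k=2}^K\gamma_{0k}G_n^{(k)}.$$

By CME and the definition of $R_{H_n}$,

$$\mathbb E[\psi]=\mathbb E[H_n(\varepsilon_i)]=\sum_{j=0}^K\frac{\mu_j}{j!}H_n^{(j)}(0)+\mathbb E\big[\varepsilon_i^K\{R_{H_n}(\varepsilon_i)-R_{H_n}(0)\}\big].$$

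Consider the first sum. We have $G_n(0)=0$, and by (3) the coefficient of $G_n^{(l)}(0)$ vanishes for $1\le l\le K$. The remaining terms are bounded multiples of $\gamma_{0k}\mu_j$ with $j+k>K$. Jensen's inequality gives $|\mu_j|\le\mu_K^{j/K}$, and induction in (3) gives $|\gamma_{0k}|\le C\mu_K^{k/K}$. The sum is therefore $O(\mu_K^{1+1/K})=o(\Delta_n)$.

In the second term, $\|R_{H_n}(u)\|\le C(1+|u|)^M$. By SME, the event $|\varepsilon_i|>U$ contributes $o(\Delta_n)$ both to this term and to $\mu_K$. On $[-U,U]$ we have $R_{H_n}\to R$ uniformly, because $G_n^{(K)}\to G^{(K)}$ uniformly and $\gamma_{0n}\to0$. Replacing $R_{H_n}$ by $R$ there costs $o(\mu_K)$. Q.E.D.

## Appendix C. Proof of Theorem 2

### C.1 Auxiliary Lemmas

Let $\beta_n=(\theta_n',\gamma_{0n}')'$ and $\zeta_n=\sqrt n\{\bar\psi(\beta_n)-\mathbb E[\bar\psi(\beta_n)]\}$. Lyapunov's theorem gives $\zeta_n\to_dN(0,\Omega)$.

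**Lemma C.1.** *The quantities $\bar\psi(\hat\beta)$, $\hat\beta-\beta_n$ and $\hat\mu_k-\mu_k$ are $O_p(1)\|\bar\psi(\beta_n)\|=O_p(\Delta_n)$. If $a$ satisfies the equality constraints in (4), then*

$$c'(\hat\theta-\theta_n)+a'\bar\psi(\hat\beta)+a'R(0)\hat\mu_K=\int_{[-U,U]}u^K\,a'R\,dF_n+\frac{a'\zeta_n}{\sqrt n}+o_p(\Delta_n). \tag{6}$$

*Proof.* By (5), compactness and ID(ii), $\hat\beta\to_p(\theta_0,0)$. Also $\beta_n\to(\theta_0,0)$. A mean value expansion and (5) give

$$\bar\psi(\hat\beta)=\bar\psi(\beta_n)+\{\Psi+o_p(1)\}(\hat\beta-\beta_n). \tag{7}$$

Since $\hat\beta$ minimizes the criterion, $\|\bar\psi(\hat\beta)\|=O_p(1)\|\bar\psi(\beta_n)\|$. By ID(i), the same bound holds for $\hat\beta-\beta_n$. Lemma 1 gives $\bar\psi(\beta_n)=O_p(\Delta_n)$.

By (3), $\mu_k-k!\gamma_{0k}$ is a polynomial in $\gamma_{0n}$ without constant or linear terms. Hence

$$\hat\mu_k-\mu_k=k!(\hat\gamma_k-\gamma_{0k})+o_p(\|\hat\beta-\beta_n\|).$$

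It follows that

$$a'\Psi(\hat\beta-\beta_n)=-c'(\hat\theta-\theta_n)-a'R(0)(\hat\mu_K-\mu_K)+o_p(\Delta_n).$$

Multiplying (7) by $a'$ and applying Lemma 1 gives (6). Q.E.D.

**Lemma C.2.** *The population version of the program in Step 3 has a unique solution $a_\eta=a_\eta(c)$, and $\hat a\to_pa_\eta$. Moreover, $a_\eta'R(0)\to\kappa(c)$ as $\eta\to0$.*

*Proof.* By ID(i) the equality constraints have a solution. Adding a large multiple of the vector $b$ from POS gives a feasible $a^\circ$ that satisfies the inequalities strictly. The objective is strictly convex and coercive, so $a_\eta$ exists and is unique.

Take nonrandom inputs to the program that converge to their population values, with $R$ converging uniformly. For $t\in(0,1)$, the point $(1-t)a_\eta+ta^\circ$ satisfies the inequalities strictly. By ID(i), an $o(1)$ adjustment makes it satisfy the perturbed equalities. So the perturbed programs are eventually feasible. Letting $t\to0$, the limit superior of their values is at most the population value.

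Their solutions are thus bounded, and every limit point is feasible and optimal for the population program. The solution map is therefore continuous at the population inputs, and (5) gives $\hat a\to_pa_\eta$.

Finally, let $a$ be feasible in (4) and $t>0$. Then $a+tb$ is feasible in the population version of Step 3 for small $\eta$. Hence $\kappa(c)\le a_\eta'R(0)\le(a+tb)'R(0)+O(\eta)$. Let $\eta\to0$, then $t\to0$, and take the infimum over $a$. Q.E.D.

**Lemma C.3.** *Let $\hat p$ attain the minimum in Step 2, and put $\tilde R(u)=R(u)1\{|u|\le U\}$. Then*

$$\hat d-\hat\mu_K=\int(\hat p^2-u^K)\,dF_n+o_p(\Delta_n), \tag{8}$$

$$\int\hat p^2\,dF_n=\min_{p\in\hat{\mathcal P}}\int p^2\,dF_n+o_p(\Delta_n)\le\mu_K+o_p(\Delta_n), \tag{9}$$

$$\int(\hat p^2-u^K)\{\tilde R-R(0)\}\,dF_n=o_p(\Delta_n). \tag{10}$$

*Proof.* For $p\in\hat{\mathcal P}$, write $p(u)^2-u^K=\sum_{k<K}q_ku^k$. Then $|q_k|\le C\hat s^{K-k}$, and $\hat s=O_p(\Delta_n^{1/(K+1)})$ by Lemma C.1. Hence $\sum_{k<K}q_k(\hat\mu_k-\mu_k)=o_p(\Delta_n)$, uniformly in $p$. This proves (8) and the equality in (9). The inequality in (9) holds because $u^{K/2}\in\hat{\mathcal P}$.

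For (10), note that $\|\tilde R(u)-R(0)\|\le C|u|$ on all of $\mathbb R$. The integral is bounded in norm by

$$C\sum_{k<K}\hat s^{K-k}\,\mathbb E|\varepsilon_i|^{k+1}=\sum_{k<K}O_p\Big(\Delta_n^{\frac{K-k}{K+1}+\frac{k+1}{K}}\Big),$$

and every exponent exceeds one. Q.E.D.

### C.2 Proof of Theorem 2

By Lemmas C.1 and C.3, $\bar\psi(\hat\beta)$, $\hat\mu_K$ and $\hat d$ are $O_p(\Delta_n)$. We may therefore replace $\hat a$, $\hat R(0)$ and $\hat\Omega$ in $\hat B(c)$ by their limits, at a cost $o_p(\Delta_n)$.

Put $\omega^2=a_\eta'\Omega a_\eta$, which is positive because $a_\eta'D=-c'\neq0$. Combining (6), (8) and (10),

$$\hat B(c)-c'\theta_n=\int\{(1-\eta)\hat p^2+\eta u^K\}\,a_\eta'\tilde R\,dF_n+\frac{a_\eta'\zeta_n+z\omega}{\sqrt n}+o_p(\Delta_n). \tag{11}$$

By (9), the right side is $O_p(\Delta_n)$. The same holds for $-c$, which proves the bound on the length.

Since $\hat p^2\ge0$ and $a_\eta'R\ge\eta$ on $[-U,U]$, SME and (11) give

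$$\hat B(c)-c'\theta_n\ge\{\eta^2+o_p(1)\}\mu_K+n^{-1/2}\{a_\eta'\zeta_n+z\omega+o_p(1)\}.$$

Thus $\limsup_n\Pr(\hat B(c)<c'\theta_n)\le\alpha/2$. This probability tends to zero along any subsequence on which $\sqrt n\mu_K\to\infty$. Applying the same argument to $-c$ completes the proof. Q.E.D.

## Appendix D. Proof of Lemma 3

*(i)* The conditional moments form a triangular system. So for each $j<K$ there is a polynomial $P_j$ of degree $j$ with $\mathbb E[P_j(Z)|X^*,W]=(X^*)^j$. The function

$$\chi(x,z)=\sum_{j<K}\binom{K-1}{j}(-1)^jx^{K-1-j}P_j(z)$$

is in the span of $\varphi$, and $\mathbb E[\chi(X^*+u,Z)|X^*,W]=u^{K-1}$.

Choose $b$ with $b'\varphi=\chi$. Setting $u=0$ shows that $b'D=0$. Also

$$b'G(u)=-u^{K-1}\{\bar\rho_{\theta_0}(u)-\bar\rho_{\theta_0}(0)\}=-u^K\int_0^1\bar\rho_{\theta_0}'(tu)\,dt.$$

Hence $b$ or $-b$ satisfies POS.

*(ii)* Write the joint density of $(X^*,Z=j)$ as $f_j(x)=C_je^{\lambda_jx}f_0(x)$, where $\lambda_j=m_j/v$ and $f_0(x)=e^{-x^2/(2v)}$. Suppressing $\theta_0$, a scalar instrument $\chi$ has shift curve and Jacobian

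$$G_\chi(u)=\sum_j\int\chi(x,j)\{\rho(x-u)-\rho(x)\}f_j(x-u)\,dx,$$

$$D_\chi=-\sum_j\int\chi(x,j)\,\nabla_\theta\rho(x)\,f_j(x)\,dx.$$

Take $\chi(x,j)=e^{-\lambda_jx}/\{C_j\prod_{i\ne j}(\lambda_j-\lambda_i)\}$. Then $\sum_j\chi(x,j)f_j(x-u)$ equals $f_0(x-u)$ times the divided difference of $\lambda\mapsto e^{-\lambda u}$ at $\lambda_1,\dots,\lambda_K$.

A divided difference at $K$ points is an integral of the derivative of order $K-1$ over a simplex (the Hermite–Genocchi formula). It therefore equals $-u^{K-1}w(u)$ for a smooth $w>0$. Thus $D_\chi=0$ and

$$G_\chi(u)=u^{K-1}w(u)\int\{\rho(x+u)-\rho(x)\}f_0(x)\,dx,$$

which is $u^K$ times a positive continuous function.

For $|u|\le U$, the kernels defining $D_\chi$ and $G_\chi^{(k)}(u)$, $k\le K$, are bounded by $Ce^{C|x|}f_j(x)$. These functionals are therefore continuous in $\chi(\cdot,j)\in L^2(f_j)$, uniformly in $u$. Polynomials are dense in $L^2(f_j)$.

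Polynomial approximations to $\chi$ thus satisfy the equalities in POS up to $o(1)$, while $R_{G_\chi}$ converges uniformly. By ID(i), adding an $o(1)$ combination of the instruments of degree at most $J_0$ restores the equalities. Strict positivity is preserved.

*(iii)* The listed moments do not depend on $\theta$. Their shift curves $u\,\mathbb E[(X^*+u)^j]$ are monic polynomials of degrees $2,\dots,K$ that vanish at zero. Some combination of them equals $u^K$ plus a multiple of $u$, and so has $b'R\equiv1$. Q.E.D.

## Appendix E. Proofs of Theorems 4 and 5

### E.1 Constructing Observationally Equivalent Structures

For a law $P$ of $(X^*,S)$, let $P*F$ be the law obtained by adding an independent draw from $F$ to $X^*$. Let $\mathcal F$ be the set of $f\in C^{K+1}(\mathbb R)$ with $|f^{(k)}(u)|\le(1+|u|)^M$ for $0\le k\le K+1$.

The next lemma turns a first-order equivalence into an exact one.

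**Lemma E.1.** *Let the mean-zero laws $F_n$ satisfy SME, let $r_n\to0$ be positive, and fix vectors $h_+$ and $h_-$. For $v$ in a closed ball around $0\in\mathbb R^m$, let $F_n^\pm(v)\in\mathcal E$ be affine in $v$, with variances tending to zero uniformly. Suppose that, uniformly in $v$ and $f\in\mathcal F$,*

$$r_n^{-1}\int f\,d\{F_n^\pm(v)-F_n\}\to\Lambda_\pm(v)f,$$

*where $\Lambda_\pm(v)$ are continuous linear functionals on $C^K[-U,U]$, affine in $v$, with*

$$\Lambda_\pm(v)G=Dh_\pm-v. \tag{12}$$

*Then for large $n$ there are three structures with the same distribution of $(X_i,S_i)$. Their parameters are $\theta_0$ and $\theta_0+r_nh_\pm$. Their error laws are $F_n$ and $F_n^\pm(v_n^\pm)$ for some $v_n^\pm\to0$. All three satisfy SME and A.2.*

*Proof.* Truncating and centering $g$, and using $\Omega>0$, we obtain a bounded $w(x,s)$ with $\mathbb E_{P^*}[w]=0$ and $\mathbb E_{P^*}[gw']=I$ at $\theta_0$. For small $t\in\mathbb R^m$ define the probability law $dQ_t=(1+t'w)\,dP^*$. Let $G_t$ and $D_t$ be the analogues of $G$ and $D$ under $Q_t$, so that $G_t(0)=t$.

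Write $y=(t,v_+,v_-)$ and $F^\pm=F_n^\pm(v_\pm)$. Define

$$P^0=Q_t*F^+*F^-,\qquad P^+=Q_t*F_n*F^-,\qquad P^-=Q_t*F_n*F^+.$$

For every $y$ we have $P^0*F_n=P^+*F^+=P^-*F^-$. It remains to choose $y$ so that the moment conditions hold. This means finding a zero of the continuous map $\Phi_n$ with components

$$\Phi_n^0=\mathbb E_{P^0}[g(\theta_0)],\qquad\Phi_n^\pm=r_n^{-1}\big\{\mathbb E_{P^\pm}[g(\theta_0+r_nh_\pm)]-\mathbb E_{P^0}[g(\theta_0)]\big\}.$$

The following limits are uniform in $y$ near zero. First, $\Phi_n^0\to t$. Next, with $f_n(u)=\int G_t(u+u')\,dF^-(u')$,

$$\Phi_n^+=r_n^{-1}\,\mathbb E_{P^+}[g(\theta_0+r_nh_+)-g(\theta_0)]-r_n^{-1}\int f_n\,d(F^+-F_n).$$

The first term tends to $D_th_+$ by A.1. The components of $f_n$ lie in a fixed multiple of $\mathcal F$, and $f_n\to G_t$ in $C^K[-U,U]$. So the second term tends to $\Lambda_+(v_+)G_t$. The argument for $\Phi_n^-$ is symmetric.

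Thus $\Phi_n$ converges uniformly to the polynomial map

$$\Phi(y)=\big(t,\ \ D_th_+-\Lambda_+(v_+)G_t,\ \ D_th_--\Lambda_-(v_-)G_t\big).$$

By (12), $\Phi(0,v_+,v_-)=(0,v_+,v_-)$. Hence $\Phi(0)=0$, and the Jacobian $J$ of $\Phi$ at zero is block triangular with identity diagonal blocks.

On any sufficiently small closed ball around zero, $\|y-J^{-1}\Phi(y)\|\le\|y\|/2$. So $y\mapsto y-J^{-1}\Phi_n(y)$ maps that ball into itself for large $n$, and Brouwer's theorem gives a zero of $\Phi_n$ in it. Shrinking the ball slowly gives zeros $y_n\to0$.

The three latent laws then converge weakly to $P^*$. They satisfy the moment bound in A.2 because $w$ is bounded and the added errors have bounded moments of order $4M$. Q.E.D.

We also use the following elementary fact. An interior point of a convex set in a Euclidean space is interior to a simplex with vertices in that set. Nearby points are then convex combinations of these vertices, with weights affine in the point. We call this a *local affine representation*.

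### E.2 Proof of Theorem 4

*(i)* By NL, the functions $1$, $u$ and the components of $G$ are linearly independent in $L^2(F)$. So some vector $q(u)$ of linear combinations of them satisfies

$$\int q\,dF=\int u\,q\,dF=0,\qquad\int Gq'\,dF=I.$$

Take $h_\pm=\pm\epsilon c$ with $\epsilon>0$, and set

$$F_n^\pm(v)=(1-r_n)\delta_0+r_n\{1+q(u)'(Dh_\pm-v)\}F.$$

For small $\epsilon$ and $v$, the factor in braces lies in $[0,2]$. These laws therefore belong to $\mathcal E$ and have variance at most $2\sigma_n^2$.

Lemma E.1 applies with $\Lambda_\pm(v)f=\int f\,q'(Dh_\pm-v)\,dF$. Since $\sigma_n^2$ is proportional to $r_n$, the claim follows.

*(ii)* Let $\mathcal C_0$ be the convex cone of vectors $\int G\,d\nu$, where $\nu\ge0$ is finitely supported in $[-U,U]$ and $\int u\,d\nu=0$.

Suppose $b'y\ge0$ for all $y\in\mathcal C_0$. Taking $\nu=\delta_u+t^{-1}\delta_{-tu}$ and letting $t\downarrow0$ gives $b'\{G(u)-uG^{(1)}(0)\}\ge0$ on $[-U,U]$. By NL, no $b\neq0$ is orthogonal to $\mathcal C_0$, so $\mathcal C_0$ has an interior.

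This interior meets the column space of $D$, since a separating vector would contradict the hypothesis. The set $\{h:Dh\in\operatorname{int}\mathcal C_0\}$ is thus a nonempty open cone. It contains some $h$ with $|c'h|=1$.

A local affine representation gives $Dh-v=\int G\,d\nu(v)$. Apply Lemma E.1 with $F_n=\delta_0$, $h_\pm=h$, and

$$F_n^\pm(v)=\{1-r_n\nu(v)(\mathbb R)\}\delta_0+r_n\nu(v).$$

Under the common data distribution, an honest interval contains both $c'\theta_0$ and $c'\theta_0+r_nc'h$ with probability at least $1-2\alpha-o(1)$. Q.E.D.

### E.3 Proof of Theorem 5

*Step 1: Duality.* Let $\mathcal C$ be the sum of the linear span of $G^{(2)}(0),\dots,G^{(K-1)}(0)$ and the convex cone generated by $\{R(u):|u|\le U\}$. If $b$ is orthogonal to $\mathcal C$, then $b'G$ is linear on $[-U,U]$. By NL, $\mathcal C$ therefore has an interior. Define the open set

$$\mathcal H=\{h:\ R(0)+Dh\in\operatorname{int}\mathcal C\}.$$

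Suppose $\mathcal H$ were empty. Then some $b\ne0$ would be nonnegative on $\mathcal C$ and satisfy $b'\{R(0)+Dh\}\le0$ for all $h$. This forces $b'\Psi=0$ and $b'R\ge0$, contradicting TOP. So $\mathcal H$ is nonempty.

Let $\bar\kappa=\sup_{h\in\mathcal H}c'h$. If $a$ is feasible in (4) and $h\in\mathcal H$, then $0\le a'\{R(0)+Dh\}=a'R(0)-c'h$. Hence $\bar\kappa\le\kappa(c)<\infty$.

Since $\mathcal H$ is open, $\operatorname{int}\mathcal C$ is disjoint from $\{R(0)+Dh:\ c'h\ge\bar\kappa\}$. A separating vector $a\ne0$ is nonnegative on $\mathcal C$ and nonpositive on the second set. Hence $a'D=-\lambda c'$ and $a'R(0)\le\lambda\bar\kappa$ for some $\lambda\ge0$. As before, TOP rules out $\lambda=0$. So $a/\lambda$ is feasible in (4), and

$$\kappa(c)=\sup_{h\in\mathcal H}c'h. \tag{13}$$

Because $\mathcal H$ is open and nonempty, $0<\kappa(c)+\kappa(-c)<\infty$.

*Step 2: Alternative error laws.* Put $r_n=d(\xi)\sigma_n^K$ and fix $h\in\mathcal H$. For small $\underline w>0$, the point $R(0)+Dh-\underline wR(0)$ is interior to $\mathcal C$. A local affine representation gives

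$$R(0)+Dh-v=\sum_{k=2}^{K-1}t_k(v)\,G^{(k)}(0)+\sum_{j=0}^Nw_j(v)\,R(u_j). \tag{14}$$

Here $u_0=0$, the other $u_j$ are nonzero points of $[-U,U]$, and $t_k$ and $w_j$ are affine in $v$. Moreover, $w_j\ge0$ and $w_0\ge\underline w$. Put $t_0=t_1=0$.

We seek

$$F_n(v)=\nu_n(v)+r_n\sum_{j\ge1}w_j(v)\,u_j^{-K}\,\delta_{u_j},$$

where $\nu_n(v)$ is a nonnegative measure supported within $C\sigma_n$ of zero, such that

$$\int u^k\,dF_n(v)=\mu_k+r_n\,k!\,t_k(v)\quad(0\le k<K),\qquad\int u^K\,d\nu_n(v)=\mu_K+r_n\{w_0(v)-1\}. \tag{15}$$

These equations prescribe the moments of $u/\sigma_n$ under $\nu_n(v)$, of orders $0,\dots,K$. The prescribed vector is affine in $v$ and converges uniformly to

$$\big(1,\ \mathbb E[\xi],\ \dots,\ \mathbb E[\xi^{K-1}],\ \mathbb E[\xi^K]-d(\xi)+d(\xi)w_0(v)\big).$$

The Hankel matrix $(\mathbb E[\xi^{i+j}])_{0\le i,j\le K/2}$ is positive definite, and $d(\xi)$ is the Schur complement of its leading $K/2\times K/2$ block. For the limit vector, that Schur complement is $d(\xi)w_0(v)>0$, so its Hankel matrix is positive definite as well.

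Every vector $(m_0,\dots,m_K)$ with a positive definite Hankel matrix is the moment vector of a finitely supported positive measure on $\mathbb R$ (Curto and Fialkow, 1991). Such vectors form an open convex set. A local affine representation around the limit vector at $v=0$ thus provides $\nu_n(v)$, affine in $v$, for small $v$ and large $n$.

By (15) with $k=0,1$, we have $F_n(v)\in\mathcal E$. Its variance tends to zero uniformly in $v$.

For $f\in\mathcal F$, write $f(u)=\sum_{k<K}f^{(k)}(0)u^k/k!+u^KR_f(u)$ and use $|R_f(u)-R_f(0)|\le|u|(1+|u|)^M$. Then (15) gives, uniformly in $f$ and $v$,

$$r_n^{-1}\int f\,d\{F_n(v)-F_n\}=\sum_{k=2}^{K-1}t_k(v)f^{(k)}(0)+\sum_{j=0}^Nw_j(v)R_f(u_j)-R_f(0)+O(\sigma_n).$$

Call the leading expression $\Lambda(v)f$. By (14), $\Lambda(v)G=Dh-v$, which is (12).

*Step 3: Part (i).* By (13), there are $h_\pm\in\mathcal H$ with $d(\xi)\,c'(h_+-h_-)\ge\ell$. Apply Step 2 to each, and then Lemma E.1.

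Under the common data distribution, an honest interval contains both $c'(\theta_0+r_nh_+)$ and $c'(\theta_0+r_nh_-)$ with probability at least $1-2\alpha-o(1)$. These points are at least $\ell\sigma_n^K$ apart.

*Step 4: Part (ii).* Here $\Delta_n\sim\mu_K=\sigma_n^K\mathbb E[\xi^K]$, and

$$\int u^K\{\tilde R-R(0)\}\,dF_n=O(\sigma_n^{K+1}).$$

Lemma 1 then gives $\bar\psi(\beta_n)=o_p(\sigma_n^K)$, and Lemma C.1 gives $\hat\mu_K/\mu_K\to_p1$. Hence $\hat s/\sigma_n\to_p\infty$.

Let $p^*$ attain $d(\xi)$. With probability approaching one, $\hat{\mathcal P}$ contains $\sigma_n^{K/2}p^*(u/\sigma_n)$, so the minimum in (9) equals $d(\xi)\sigma_n^K$. Applying (9)–(11) to $c$ and $-c$,

$$\frac{|CI_n|}{\sigma_n^K}\to_p\{a_\eta(c)+a_\eta(-c)\}'R(0)\,\big\{(1-\eta)d(\xi)+\eta\,\mathbb E[\xi^K]\big\}=\ell_\eta.$$

By Lemma C.2, $\ell_\eta\to\ell^*$ as $\eta\to0$. Q.E.D.

## Appendix F. Proof of Theorem 6

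*(i)* We claim there is an integer $j$ such that the noncoverage probability is at most $\alpha$ whenever $F\in\mathcal E$, $n\ge j$, $\sigma\le1/j$ and $\sqrt n\mu_K\ge j$. Otherwise, choosing a violation for each $j$ would give a subsequence that satisfies SME, has $\sqrt n\mu_K\to\infty$, and has noncoverage above $\alpha$. This contradicts the last statement of Theorem 2.

Take $\bar\sigma=1/j$. Any sequence of the remaining laws has $\sqrt n\mu_K<j$ and so satisfies SME. Theorem 2 covers such sequences.

*(ii)* The set $\mathcal E$ is weakly compact, so it suffices to consider subsequences with $F_n\to F\in\mathcal E$. If $F=\delta_0$, then SME holds and $CI_n^\dagger\supseteq CI_n$, so Theorem 2 applies. Otherwise, the argument for (5) shows that $\min_\theta\|\bar g(\theta)\|$ converges in probability to a positive number. Then $CI_n^\dagger=\mathbb R$ with probability approaching one.

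For the last claim, $\|\mathbb E[G(\varepsilon_i)]\|\le C\sigma_n^2$ gives $\bar g(\theta_0)=O_p(\sigma_n^2+n^{-1/2})=o_p(1/\ln n)$.

*(iii)* With a second measurement, $\mathbb E[(X_i-Q_i)X_i]=\sigma^2>0$.

In case (i) of Lemma 3, use the instrument $x-P_1(z)$ from Appendix D. The corresponding moment at $\theta$ equals $-\mathbb E[\varepsilon_i\,\bar\rho_\theta(\varepsilon_i)]$. This is nonzero when $\bar\rho_\theta$ is strictly monotone and $\varepsilon_i$ is nondegenerate with mean zero. Q.E.D.

## References

Andrews, I., M. Gentzkow and J. M. Shapiro (2017). Measuring the sensitivity of parameter estimates to estimation moments. *Quarterly Journal of Economics* 132.

Armstrong, T. B. and M. Kolesár (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12.

Chesher, A. (1991). The effect of measurement error. *Biometrika* 78.

Curto, R. E. and L. A. Fialkow (1991). Recursiveness, positivity, and truncated moment problems. *Houston Journal of Mathematics* 17.

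Evdokimov, K. S. and A. Zeleneev (2024). Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309.

Evdokimov, K. S. and A. Zeleneev (2026). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311, version of November 2026.

Frisch, R. (1934). *Statistical Confluence Analysis by Means of Complete Regression Systems*. Oslo.

Horowitz, J. L. and C. F. Manski (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63.

Karlin, S. and W. J. Studden (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Ketz, P. and A. McCloskey (2025). Short and simple confidence intervals when the directions of some effects are known. *Review of Economics and Statistics*.

Kline, P. (2026). Repairing locally misspecified GMM: an empirical Bayes approach. arXiv:2608.23925.

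Meza, I. (2026). Partial identification under imperfect measurement: a distributionally robust approach. arXiv:2610.04146.

Schennach, S. M. (2007). Instrumental variable estimation of nonlinear errors-in-variables models. *Econometrica* 75.

Schennach, S. M. (2014). Entropic latent variable integration via simulation. *Econometrica* 82.

Wilhelm, D. (2019). Testing for the presence of measurement error. CeMMAP Working Paper CWP48/19.

Wolter, K. M. and W. A. Fuller (1982). Estimation of nonlinear errors-in-variables models. *Annals of Statistics* 10.
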